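\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\bm{1}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pmin}{\underline{p}}
\newcommand{\smin}{\underline{s}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\begin{document}
\title{Linear Convergence of PDHCG Beyond Linear Fisher Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The restarted primal-dual hybrid conjugate gradient (PDHCG) method computes equilibria of very large markets. Liu, Huang, Li, Ge and Ye proved that it converges linearly on Fisher markets with linear utilities, provided that the restart length exceeds an unspecified constant. We strengthen this theorem in three ways. First, we prove global linear convergence for arbitrary mixtures of linear, Leontief, homogeneous piecewise linear, CES and smooth nested CES utilities. No uniqueness or strict complementarity is needed, and the constants are uniform over compact sets of positive budgets. Second, for linear utilities we give an explicit restart length. Third, we show that one budget update per restart gives global linear convergence on Arrow--Debreu exchange markets with arbitrary endowments and CES exponents in $[-1,1]$, whenever an equilibrium with positive prices exists. The exponent $-1$ is best possible.
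\end{abstract}

\section{Introduction}
Competitive equilibrium has been the reference point for the theory of markets since Walras, and Arrow and Debreu~\cite{AD} showed that it exists under broad conditions. In their exchange model, the income of a consumer is the value of her endowment, so it depends on the prices to be computed.

Fisher's model removes this dependence. There are $m$ goods in unit supply and $n$ consumers, and consumer $i$ has a fixed budget $w_i>0$. If the utilities $u_i$ are concave, continuous, nonnegative and homogeneous of degree one (CCNH), the equilibria are the primal--dual solutions of the Eisenberg--Gale program~\cite{EG,Eis}
\begin{equation}\label{eq:EG}
\max_{x\ge0}\ \sum_{i\in[n]}w_i\log u_i(x_i)\quad\text{s.t.}\quad\sum_{i\in[n]}x_i=\one .
\end{equation}
The standard examples are the CES utilities $(\sum_j u_{ij}x_{ij}^{\rho})^{1/\rho}$. They are linear for $\rho=1$, and their limits at $\rho=0$ and $\rho=-\infty$ are the Cobb--Douglas and Leontief utilities.

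Polynomial-time algorithms for linear markets are well established~\cite{Ye,JLSZ}, but very large instances call for methods with cheap parallel iterations. In 2020, Gao and Kroer~\cite{GK} proved linear convergence of projected gradient methods for linear, quasilinear and Leontief Fisher markets, with a separate formulation for each. In 2025, Liu et al.~\cite{LHLGY} applied PDHCG to~\eqref{eq:EG} and solved instances with ten million consumers on a GPU. Their main result~\cite[Theorem~1]{LHLGY} states that, for linear utilities and a large enough restart length $K$, each restart halves the distance to the equilibria. The required $K$ comes from a compactness argument. In 2026, Li et al.~\cite{CQP} extended the method to conic quadratic programs, where their guarantee is local and rests on strict complementarity.

For exchange markets, Liu et al.\ solve a sequence of Fisher markets. Their analysis~\cite[Theorem~2]{LHLGY} needs exact Fisher equilibria, random linear utilities, and random endowments of small variance. This leaves a basic question. \emph{On which markets does PDHCG converge linearly, and how long must it run between restarts?}

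\subsubsection{Our Contributions.}
We keep the inner iteration of~\cite{LHLGY} unchanged and prove the following.
\begin{itemize}
\item[1.] \emph{General Utilities.} The halving guarantee holds for any mixture of utilities that are smooth aggregates of piecewise linear functions (Theorem~\ref{thm:fisher}). This includes the whole CES range $\rho\in[-\infty,1]$, with a different exponent for each consumer. Prices may be zero or non-unique, and one restart length serves all budgets bounded away from zero.
\item[2.] \emph{Explicit Restart Length.} For linear utilities we give a sufficient $K$ in closed form (Theorem~\ref{thm:explicit}). Near-ties between goods add a term to the iteration count, but do not affect the coefficient of $\log(1/\varepsilon)$.
\item[3.] \emph{Exchange Markets.} With one budget update per restart, PDHCG converges linearly on exchange markets with CES exponents in $[-1,1]$ and arbitrary endowments (Theorem~\ref{thm:exchange}). No randomness is assumed, and no Fisher market is solved exactly. To our knowledge, this is the first global linear rate for a first-order method on general linear exchange markets.
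\item[4.] \emph{Sharpness.} Theorem~\ref{thm:fisher} fails for general CCNH utilities, the dependence on near-ties in Theorem~\ref{thm:explicit} has the right order, and Theorem~\ref{thm:exchange} fails for every finite $\rho<-1$.
\end{itemize}
These are convergence guarantees for PDHCG. They do not improve the worst-case running times of polynomial-time algorithms.

\subsubsection{Further Related Work.}
Error bounds that combine a strongly convex function with Hoffman's lemma~\cite{Hof} go back to Luo and Tseng~\cite{LT}, and were used for markets in~\cite{GK}. The use of restarts to turn such bounds into linear rates follows~\cite{AHLL,LHLGY}. For linear programs, Hinder~\cite{Hin} and Cole et al.~\cite{CHTV} derive explicit rates from the structure of the constraint matrix. Lu and Yang~\cite{LY} found a two-stage behavior that Theorem~\ref{thm:explicit} parallels. Near-ties also govern the exact recovery of linear Fisher prices by Chen, Jiang and So~\cite{CJS}.

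Linear rates for t\^atonnement and proportional response are known under elasticity conditions that exclude linear utilities~\cite{CF,CCT18,HE}. Solving an exchange market through Fisher markets with updated budgets is an old idea~\cite{SS,Rut,JMS}. Averaging old and new budgets also appears in lazy proportional response, whose allocations converge asymptotically~\cite{BDR,CCT25}. The range $\rho\ge-1$, and the idea of working with powers of the prices, come from the convex formulation of Codenotti et al.~\cite{CMPV}. For $\rho<-1$ the exchange problem is PPAD-hard~\cite{CPY}.

\subsubsection{Organization.}
Section~\ref{sec:alg} describes the utilities and the algorithm. Section~\ref{sec:conv} treats Fisher markets, and Section~\ref{sec:AD} treats exchange markets. Section~\ref{sec:ex} gives the three sharpness examples, and Section~\ref{sec:end} concludes.

\section{Primal-Dual Hybrid Conjugate Gradient Method}\label{sec:alg}
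All norms are Euclidean unless marked otherwise. We write $\Delta_n$ for the probability simplex in $\R^n$ and $\Delta_n^\circ$ for its positive points.

\subsection{Regular Utilities}
A nonzero CCNH function is superadditive. It is therefore nondecreasing, and positive on the open orthant.

\begin{definition}
A nonzero CCNH function $G$ on $\R^d_+$ is a \emph{smooth aggregator} if $g=-\log G$ is $C^2$ with positive definite Hessian on $\R^d_{++}$, and has no subgradient at any boundary point of $\R^d_+$. A utility is \emph{regular} if it has the form $u(x)=G(a(x))$, where $G$ is a smooth aggregator and each of the $d$ components of $a$ is the minimum of finitely many nonzero linear forms with nonnegative coefficients.
\end{definition}

\begin{assumption}\label{ass:reg}
Every utility $u_i=G_i\circ a_i$ is regular.
\end{assumption}

The choice $d=1$, $G(y)=y$ gives the linear, Leontief and homogeneous piecewise linear utilities. A \emph{nested CES} function is computed by a tree whose leaves are distinct coordinates and whose inner nodes are CES functions with positive weights.

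\begin{fact}
A nested CES function with all exponents in $(-\infty,1)$ is a smooth aggregator.
\end{fact}
\begin{proof}
We have $\nabla^2g=-\nabla^2G/G+\nabla G\nabla G^T/G^2$ and $\nabla G(y)^Ty>0$. So $\nabla^2 g(y)$ is positive definite if $v^T\nabla^2G(y)v=0$ only for $v$ parallel to $y$. This is standard for one CES node. For $G=G_0(G_1,\dots,G_L)$, the quadratic form is the sum of the nonpositive terms $\partial_lG_0\cdot v_l^T\nabla^2G_lv_l$ and $e^T\nabla^2G_0e$, where $e_l=\nabla G_l^Tv_l$. If it vanishes, induction gives $v_l=c_ly_l$. Then $e_l=c_lG_l$, and the last term forces the $c_l$ to be equal.

Let $y$ be a boundary point. If $G(y)=0$, then $g(y)=+\infty$. Otherwise we claim that $(G(y+s\one)-G(y))/s\to\infty$ as $s\downarrow0$. If some $G_l(y_l)=0$, then $G_0$ has exponent $\rho\in(0,1)$, and the increment is at least a constant times $s^\rho$. If all $G_l(y_l)>0$, apply induction to a child whose argument is on the boundary. \qed
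\end{proof}

\subsection{The Restarted Method}
Let $Ax=\sum_ix_i$, so that $\|A\|=\sqrt n$. Let $f_w(x)=-\sum_iw_i\log u_i(x_i)$, with value $+\infty$ unless $x\ge0$. The Lagrangian of~\eqref{eq:EG} is
\[
\cL_w(x,p)=f_w(x)+p^T(Ax-\one).
\]
We say that a bundle $x_i\ge0$ is \emph{demanded at} $(q,\omega)$ if it minimizes $-\omega\log u_i(x_i)+q^Tx_i$. In that case $q\ge0$ by monotonicity and $q^Tx_i=\omega$ by rescaling $x_i$. By homogeneity, these are exactly the best affordable bundles at prices $q$ and budget $\omega$.

The set $\cZ(w)$ of saddle points $z=(x,p)$ is thus the set of Fisher equilibria: $Ax=\one$ and each $x_i$ is demanded at $(p,w_i)$. It is nonempty, because~\eqref{eq:EG} has an optimal solution and a positive feasible point.

Algorithm~\ref{alg:fisher} is the method of~\cite{LHLGY}, which restarts the iteration of Chambolle and Pock~\cite{CP} from its average. As in~\cite{LHLGY}, we assume that the proximal steps are exact. They separate over the consumers.

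\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{$z^0=(x^0,p^0)$, step sizes with $\sigma\tau n<1$, restart length $K$.}
\For{$r=0,1,2,\dots$}{
$x^{r,-1}=x^{r,0}=x^r$, \ $p^{r,0}=p^r$\;
\For{$k=0,\dots,K-1$}{
$p^{r,k+1}=p^{r,k}+\sigma\big(A(2x^{r,k}-x^{r,k-1})-\one\big)$\;
$x^{r,k+1}=\prox_{\tau f_w}(x^{r,k}-\tau A^Tp^{r,k+1})$\;
}
$z^{r+1}=\frac1K\sum_{k=1}^K(x^{r,k},p^{r,k})$\;
}
\caption{Restarted PDHCG}\label{alg:fisher}
\end{algorithm}

Dividing budgets and prices by $c>0$ amounts to replacing $(\sigma,\tau)$ by $(\sigma/c,c\tau)$. We therefore assume $w\in\Delta_n^\circ$. Every $z\in\cZ(w)$ then has $p\in\Delta_m$ and $\|z\|\le B:=\sqrt{m+1}$.

\begin{remark}
The one-dimensional search of~\cite{LHLGY} extends to CES utilities with finite $\rho<1$. On the goods that consumer $i$ values, the proximal point of $c$ solves $x_j-c_j=\mu u_{ij}x_j^{\rho-1}$ and $\sum_jx_j(x_j-c_j)=\tau w_i$. The first equations define each $x_j$ as an increasing function of $\mu>0$, and the sum is then increasing in $\mu$.
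\end{remark}

\section{Convergence Analysis}\label{sec:conv}
We measure progress by the KKT residual
\[
F_w(x,p)=\big(x-\prox_{f_w}(x-A^Tp),\ Ax-\one\big).
\]
Fix a compact set $\Omega\subset\Delta_n^\circ$ and a radius $R$. The symbol $\lesssim$ hides constants that depend only on the market, the step sizes, $\Omega$ and $R$. They never depend on $K$ or on the choice of $w\in\Omega$. The analysis rests on the following error bound, proved in Section~\ref{sec:EB}.

\begin{proposition}\label{prop:EB}
Under Assumption~\ref{ass:reg}, $\dist(z,\cZ(w))\lesssim\|F_w(z)\|$ for all $w\in\Omega$ and $\|z\|\le R$.
\end{proposition}

\subsection{Linear Convergence}
We first recall the basic estimates for the inner loop.

\begin{lemma}[{\cite[Theorem 1]{CP}}]\label{lem:CP}
Let $\|z\|_{\sigma,\tau}^2=\|x\|^2/(2\tau)+\|p\|^2/(2\sigma)$. For all $z^\star\in\cZ(w)$ and all $\hat z=(\hat x,\hat p)$,
\begin{itemize}
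\item[(1)] $\|z^{r+1}-z^\star\|_{\sigma,\tau}^2\le(1-\sigma\tau n)^{-1}\|z^r-z^\star\|_{\sigma,\tau}^2$;
\item[(2)] $\cL_w(x^{r+1},\hat p)-\cL_w(\hat x,p^{r+1})\le\|z^r-\hat z\|_{\sigma,\tau}^2/K$.
\end{itemize}
\end{lemma}
Part (1) implies
\begin{equation}\label{eq:move}
\|z^{r+1}-z^r\|\lesssim\dist(z^r,\cZ(w)).
\end{equation}
Our first theorem contains~\cite[Theorem~1]{LHLGY} as the case of linear utilities and a single budget vector.

\begin{theorem}\label{thm:fisher}
Under Assumption~\ref{ass:reg}, there is a constant $C$ such that, for all $w\in\Omega$, $\|z^0\|\le R$ and $K\ge C$, Algorithm~\ref{alg:fisher} satisfies
\[
\dist(z^{r+1},\cZ(w))\le\sqrt{C/K}\,\dist(z^r,\cZ(w))\qquad\text{for all }r\ge0 .
\]
In particular, every restart halves the distance if $K\ge4C$.
\end{theorem}
\begin{proof}
Suppose that $\dist(z^r,\cZ(w))\le R+B$, as holds for $r=0$. By~\eqref{eq:move}, $\bar z=z^{r+1}$ lies in a fixed ball. Put
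\[
\hat x=\prox_{f_w}(\bar x-A^T\bar p),\qquad\hat p=\bar p+A\bar x-\one,\qquad\epsilon=\|\hat z-\bar z\|=\|F_w(\bar z)\|.
\]
Then $\cL_w(\bar x,\hat p)=\cL_w(\bar x,\bar p)+\|A\bar x-\one\|^2$. Since $\hat x$ minimizes the $1$-strongly convex function $\cL_w(\cdot,\bar p)+\frac12\|\cdot-\bar x\|^2$, we also have $\cL_w(\hat x,\bar p)\le\cL_w(\bar x,\bar p)-\|\hat x-\bar x\|^2$. Lemma~\ref{lem:CP}(2) gives
\[
\epsilon^2\le\|z^r-\hat z\|_{\sigma,\tau}^2/K\lesssim(\|z^r-\bar z\|^2+\epsilon^2)/K .
\]
For $K$ above a constant, this and~\eqref{eq:move} yield $\epsilon^2\lesssim\dist(z^r,\cZ(w))^2/K$. Proposition~\ref{prop:EB}, applied on the fixed ball, proves the claim for this $r$. For $K\ge C$ the distance does not increase, so induction completes the proof. \qed
\end{proof}

\subsection{KKT Error Bound}\label{sec:EB}
We will describe equilibria by a linear system in which the budgets affect only the right-hand side. For a regular utility $u=G\circ a$ and $y,y'>0$, define
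\begin{gather*}
\nu(y)=-\nabla g(y)\ge0,\qquad M(y,y')=\nu(y')^Ty+\nu(y)^Ty'-2,\\
\cK=\{(q,\pi):\ q^Tx\ge\pi^Ta(x)\ \text{for all }x\ge0\}.
\end{gather*}
Euler's identity gives $\nu(y)^Ty=1$, and so $M(y,y')=(\nabla g(y)-\nabla g(y'))^T(y-y')$.

\begin{lemma}\label{lem:demand}
Let $u=G\circ a$ be regular and $\omega>0$.
\begin{itemize}
\item[(1)] The cone $\cK$ is polyhedral.
\item[(2)] If $x$ is demanded at $(q,\omega)$, then $y=a(x)>0$ and $(q,\omega\nu(y))\in\cK$.
\item[(3)] Let $y>0$, $(q,\omega\nu(y))\in\cK$, $x\ge0$ and $a(x)\ge y$. Then $q^Tx\ge\omega$. If equality holds, $x$ is demanded at $(q,\omega)$.
\item[(4)] For each compact $Y\subset\R^d_{++}$ there are $\mu,C'>0$ with the following property. If $y'\in Y$, $y>0$ and $M(y,y')<\mu$, then $\|y-y'\|^2+\|\nu(y)-\nu(y')\|^2\le C'M(y,y')$.
\end{itemize}
\end{lemma}
\begin{proof}
For (1), cover $\R^m_+$ by finitely many polyhedral cones on which $a$ is linear. It suffices to impose the inequality at their generators.

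For (2), let $V(y')=\min\{q^Tx':x'\ge0,\ a(x')\ge y'\}$. Since $q\ge0$ and $a(\one)>0$, the function $V$ is finite and sublinear on $\R^d$. As $G$ is nondecreasing, the optimality of $x$ shows that $y$ minimizes $\omega g+V$. Hence some $\pi\in\partial V(y)$ has $-\pi\in\omega\partial g(y)$. This forces $y>0$ and $\pi=\omega\nu(y)$. By sublinearity, $\pi^Ta(x')\le V(a(x'))\le q^Tx'$ for all $x'\ge0$.

For (3), we have $q^Tx\ge\omega\nu(y)^Ta(x)\ge\omega$. By convexity, every $x'\ge0$ satisfies
\[
\omega g(a(x'))+q^Tx'\ge\omega g(y)-\omega\nu(y)^T(a(x')-y)+\omega\nu(y)^Ta(x')=\omega g(y)+\omega .
\]
If $q^Tx=\omega$, then $x$ attains this lower bound.

For (4), choose $c,\delta>0$ such that $cI\preceq\nabla^2g\preceq c^{-1}I$ within distance $\delta$ of $Y$. Integration from $y'$ to $y$ gives $M(y,y')\ge c\min\{\|y-y'\|^2,\delta\|y-y'\|\}$. Taking $\mu=c\delta^2$ forces $\|y-y'\|<\delta$, and both bounds follow. \qed
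\end{proof}

The set $\{(w,z):w\in\Omega,\ z\in\cZ(w)\}$ is bounded. It is also closed, since the inequalities that define demand pass to limits. By Lemma~\ref{lem:demand}(2), the equilibrium vectors $a_i(x_i)$ therefore range over a compact subset of the open orthant. We always apply Lemma~\ref{lem:demand}(4) to such a set.

We also use Hoffman's lemma~\cite{Hof}: the distance from a point to a nonempty polyhedron $\{v:Nv\le c\}$ is at most a constant times the violation of the constraints, and the constant depends only on $N$.

\begin{proof}[of Proposition~\ref{prop:EB}]
Let $\epsilon=\|F_w(z)\|$, let $z^\star\in\cZ(w)$ be nearest to $z$, and let $D=\|z-z^\star\|$. Since $D\le R+B$, we may assume that $\epsilon\le D$ and that $\epsilon$ is below any fixed positive constant. Put $\hat x=\prox_{f_w}(x-A^Tp)$ and $q_i=p+\hat x_i-x_i$. Then $\hat x_i$ is demanded at $(q_i,w_i)$, and
\begin{equation}\label{eq:small}
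\|\hat x-x\|+\|q_i-p\|+\|A\hat x-\one\|\lesssim\epsilon .
\end{equation}
Write $y_i=a_i(\hat x_i)$ and $y_i^\star=a_i(x_i^\star)$. Lemma~\ref{lem:demand}(2) and $q_i^T\hat x_i=p^{\star T}x_i^\star=w_i$ give
\begin{align*}
\sum_iw_iM_i(y_i,y_i^\star)&\le\sum_i(p^\star-q_i)^T(\hat x_i-x_i^\star)\\
&=(p^\star-p)^T(A\hat x-\one)+\sum_i(p-q_i)^T(\hat x_i-x_i^\star)\lesssim\epsilon D .
\end{align*}
By Lemma~\ref{lem:demand}(4),
\begin{equation}\label{eq:ynu}
\|y_i-y_i^\star\|+\|\nu_i(y_i)-\nu_i(y_i^\star)\|\lesssim\sqrt{\epsilon D}.
\end{equation}
Now consider the following system in $(x',p')$:
\begin{equation}\label{eq:system}
\begin{gathered}
x'\ge0,\qquad Ax'=\one,\qquad\one^Tp'=1,\\
a_i(x_i')\ge y_i^\star,\qquad(p',w_i\nu_i(y_i^\star))\in\cK_i\qquad(i\in[n]).
\end{gathered}
\end{equation}
It is a finite linear system whose matrix depends only on the utilities, and $z^\star$ solves it. By Lemma~\ref{lem:demand}(3), any solution has $p'^Tx_i'\ge w_i$ for all $i$. Both sides sum to one, so equality holds and the solution lies in $\cZ(w)$.

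From $\sum_iq_i^T\hat x_i=1$ and~\eqref{eq:small} we get $|\one^Tp-1|\lesssim\epsilon$. Also $(q_i,w_i\nu_i(y_i))\in\cK_i$. By~\eqref{eq:small} and~\eqref{eq:ynu}, the point $(\hat x,p)$ thus violates~\eqref{eq:system} by $O(\sqrt{\epsilon D})$. Hoffman's lemma gives $D\lesssim\sqrt{\epsilon D}$, that is, $D\lesssim\epsilon$. \qed
\end{proof}

\begin{corollary}\label{cor:lip}
If $w,w'\in\Omega$ and $z\in\cZ(w')$, then $\dist(z,\cZ(w))\lesssim\|F_w(z)\|\lesssim\|w-w'\|$.
\end{corollary}
\begin{proof}
The bundle $x_i$ is demanded at $(q_i,w_i)$ with $q_i=(w_i/w_i')p$. Thus $x=\prox_{f_w}(x-(q_i)_i)$, and the proximal map is nonexpansive. \qed
\end{proof}

\subsection{Explicit Restart Length for Linear Utilities}
Let $u_i(x_i)=\sum_ju_{ij}x_{ij}$, and suppose that every good is valued by some consumer. The equilibrium prices $p^\star>0$ and utilities $t^\star$ are unique~\cite{EG}. The slacks $s_{ij}=p_j^\star-w_iu_{ij}/t_i^\star$ lie in $[0,1]$. The equilibrium allocations are the $x\ge0$ that are supported on $\{s_{ij}=0\}$ and satisfy $Ax=\one$ and $p^{\star T}x_i=w_i$. Set
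\[
\ell=\min\{n,m\},\qquad\pmin=\min_jp_j^\star,\qquad\smin=\min\big(\{s_{ij}:s_{ij}>0\}\cup\{1\}\big).
\]

\begin{theorem}\label{thm:explicit}
Let $\sigma=\tau=1/(2\sqrt n)$ and $d_r=\dist(z^r,\cZ(w))$. Then $d_{r+1}\le d_r/2$ whenever
\begin{equation}\label{eq:K}
K\ge256\sqrt n\left(\frac{\ell}{\pmin^2}+\frac{\sqrt\ell\,d_r}{\pmin\,\smin}\right).
\end{equation}
If the $r$-th inner loop has the least length allowed by~\eqref{eq:K} with $2^{-r}d_0$ in place of $d_r$, then the number of iterations needed to reach distance $\varepsilon\le d_0/2$ is
\[
O\left(\frac{\sqrt{n\ell}\,d_0}{\pmin\,\smin}+\frac{\sqrt n\,\ell}{\pmin^2}\log\frac{d_0}{\varepsilon}\right).
\]
\end{theorem}
\begin{proof}
Write $d=d_r$, $\bar z=z^{r+1}$ and $\eta=\sqrt n/K$, and let $z^\star\in\cZ(w)$ be nearest to $z^r$. We may assume $d>0$. Lemma~\ref{lem:CP} gives $\|\bar z-z^\star\|\le2d$, and the right side of its part (2) is $\eta\|z^r-\hat z\|^2$. Put $\psi(\xi)=\xi-1-\log\xi\ge0$ and $\xi_i(x)=u_i(x_i)/t_i^\star$. For $x\ge0$ we have
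\begin{equation}\label{eq:id}
\cL_w(x,p)-\cL_w(z^\star)=\sum_{i,j}s_{ij}x_{ij}+\sum_iw_i\psi(\xi_i(x))+(p-p^\star)^T(Ax-\one).
\end{equation}

\emph{Prices.} Let $\delta_j=\bar p_j/p_j^\star-1$ and $Q=\sum_jp_j^\star\delta_j^2\ge\|\bar p-p^\star\|^2$. Let $\theta=\pmin/(2\pmin+4d)$, so that $\theta\le1/2$ and $\theta|\delta_j|\le1/2$. Take $\hat p=p^\star$ and $\hat x_{ij}=(1-\theta\delta_j)x_{ij}^\star$. Then $\xi_i(\hat x)=1-\theta\sum_j(p_j^\star x_{ij}^\star/w_i)\delta_j$. Since $\psi(1-v)\le v^2$ for $|v|\le1/2$, Jensen's inequality gives $\sum_iw_i\psi(\xi_i(\hat x))\le\theta^2Q$. By~\eqref{eq:id},
\[
\cL_w(\hat x,\bar p)\le\cL_w(z^\star)+(\theta^2-\theta)Q\le\cL_w(\bar x,p^\star)-\theta Q/2 .
\]
Moreover $\|\hat x-x^\star\|^2\le\theta^2Q/\pmin$. Lemma~\ref{lem:CP}(2) yields $\theta Q/2\le2\eta d^2+2\eta\theta^2Q/\pmin$. Condition~\eqref{eq:K} gives $\eta\le\pmin/4$ and $\eta(1+2d/\pmin)\le1/128$. Hence
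\[
\|\bar p-p^\star\|^2\le Q\le8\eta d^2/\theta=16\eta(1+2d/\pmin)d^2\le d^2/8 .
\]

\emph{Allocations.} Take $\hat x=x^\star$ and $\hat p=p^\star+dv$, where $v$ is a unit vector with $v^T(A\bar x-\one)=\|A\bar x-\one\|$. Lemma~\ref{lem:CP}(2) and~\eqref{eq:id} give
\[
\sum_{i,j}s_{ij}\bar x_{ij}+\sum_iw_i\psi(\xi_i(\bar x))+d\|A\bar x-\one\|\le4\eta d^2 .
\]
The bound $\psi(\xi)\ge(\xi-1)^2/(2\max\{\xi,1\})$ implies $|\xi-1|\le\sqrt{2\psi(\xi)}+2\psi(\xi)$. Thus $\sum_iw_i|\xi_i(\bar x)-1|\le\sqrt{8\eta}\,d+8\eta d^2$.

Obtain $x'$ from $\bar x$ by setting the entries with $s_{ij}>0$ to zero, so that $\|\bar x-x'\|_1\le4\eta d^2/\smin$. Define spending matrices $b_{ij}=p_j^\star x_{ij}'$ and $b_{ij}^\star=p_j^\star x_{ij}^\star$. The $i$-th row sum of $b$ differs from $w_i\xi_i(\bar x)$ by at most $\|\bar x_i-x_i'\|_1$. Therefore
\[
e:=\sum_i\Big|\sum_jb_{ij}-w_i\Big|+\sum_j\Big|\sum_ib_{ij}-p_j^\star\Big|\le\big(\sqrt{8\eta}+4\eta+16\eta d/\smin\big)d .
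\]
View $b-b^\star$ as a flow between consumers and goods. Decompose it, without cancellation on any edge, into cycles and simple paths, where the paths have total value $e/2$. Adding only the cycles to $b^\star$ gives a matrix that lies entrywise between $b^\star$ and $b$ and has the marginals of $b^\star$. It is therefore an equilibrium spending matrix. A simple path has at most $2\ell$ edges, so this matrix is within $\sqrt{2\ell}\,e/2$ of $b$. By~\eqref{eq:K}, the distance from $\bar x$ to the equilibrium allocations is at most
\[
\frac{4\eta d^2}{\smin}+\frac{\sqrt{2\ell}\,e}{2\pmin}\le\frac{\sqrt\ell}{\pmin}\Big(2\sqrt\eta+3\eta+\frac{16\eta d}{\smin}\Big)d\le\Big(\frac18+\frac3{256}+\frac1{16}\Big)d\le\frac d4 .
\]
Hence $d_{r+1}^2\le d^2/8+d^2/16\le d^2/4$. Summing the loop lengths gives the iteration count. \qed
\end{proof}

\section{Extension to Arrow-Debreu Exchange Markets}\label{sec:AD}
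Consumer $i$ now owns a share $e_{ij}\ge0$ of good $j$. The matrix $E=(e_{ij})$ has unit column sums and no zero row. The equilibria with positive incomes form the set
\[
\cE=\{(z,w):\ w\in\Delta_n^\circ,\ z=(x,p)\in\cZ(w),\ w=Ep\}.
\]
Algorithm~\ref{alg:AD} moves the budgets halfway toward the current incomes at each restart. For $E=w^0\one^T$ the budgets stay fixed, and it reduces to Algorithm~\ref{alg:fisher}.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{$z^0$, budgets $w^0\in\Delta_n^\circ$, step sizes with $\sigma\tau n<1$, restart length $K$.}
\For{$r=0,1,2,\dots$}{
Compute $z^{r+1}$ from $z^r$ by one inner loop of Algorithm~\ref{alg:fisher} with budgets $w^r$\;
$w^{r+1}=\frac12w^r+\frac12E\,\mathrm{Proj}_{\Delta_m}(p^{r+1})$\;
}
\caption{Restarted PDHCG for Exchange Markets}\label{alg:AD}
\end{algorithm}

Let $c_i(p)=\inf\{p^Tx:x\ge0,\ u_i(x)\ge1\}$ be the cost of one unit of utility.

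\begin{assumption}\label{ass:AD}
Each $h_i(v)=\sqrt{c_i(v_1^2,\dots,v_m^2)}$ is concave on $\R^m_+$, and the market has an equilibrium with positive prices.
\end{assumption}

The concavity condition holds for all nested CES utilities with exponents in $[-1,1]$. Indeed, the unit cost of a CES node is a multiple of a weighted power mean of its children's costs, of order $\rho/(\rho-1)\le1/2$. For $\rho=1$ it is a weighted minimum. So $h_i$ is built from minima and power means of order at most one, which are concave and nondecreasing. In particular, the results below cover every CES market with exponents in $[-1,1]$ that has an equilibrium with positive prices.

Assumptions~\ref{ass:reg} and~\ref{ass:AD} are in force for the rest of this section. We first study exact budget updates in the Hellinger distance
\[
H(w,w')^2=\sum_i\Big(\sqrt{w_i}-\sqrt{w_i'}\Big)^2=2-2\sum_i\sqrt{w_iw_i'} .
\]
On a simplex, $\|w-w'\|\le2H(w,w')$. Conversely, $H(w,w')\lesssim\|w-w'\|$ if the entries of $w$ are bounded away from zero. The function $H^2$ is jointly convex. Summing the Cauchy--Schwarz inequalities
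\begin{equation}\label{eq:CS}
\sqrt{(Ep)_i(Ep')_i}\ge\sum_je_{ij}\sqrt{p_jp_j'}
\end{equation}
shows that $H(Ep,Ep')\le H(p,p')$.

\begin{lemma}\label{lem:hell}
Let $(x,p)\in\cZ(w)$, $(x',p')\in\cZ(w')$ and $\xi_i=u_i(x_i)/u_i(x_i')$. Put
\[
S_i=\sum_j(x_{ij}+x_{ij}')\sqrt{p_jp_j'}-2\sqrt{w_iw_i'} .
\]
Then $S_i\ge\sqrt{w_iw_i'}\,(\xi_i^{1/4}-\xi_i^{-1/4})^2$ and $\sum_iS_i=H(w,w')^2-H(p,p')^2$.
\end{lemma}
\begin{proof}
The identity follows from $Ax=Ax'=\one$. Let $v=\sqrt p$ and $v'=\sqrt{p'}$ entrywise, and let $t_i=u_i(x_i)$ and $t_i'=u_i(x_i')$. A demanded bundle is a cheapest way to attain its utility, so $h_i(v)^2=w_i/t_i$ and $h_i(v')^2=w_i'/t_i'$.

The function $N(\tilde v)=(\sum_jx_{ij}\tilde v_j^2/t_i)^{1/2}$ dominates $h_i$, agrees with it at $v$, and is differentiable there. For $0<s\le1$, concavity gives
\[
h_i(v')-h_i(v)\le\frac{N(v+s(v'-v))-N(v)}{s}.
\]
Letting $s\downarrow0$ and using $\nabla N(v)^Tv=N(v)$, we get $h_i(v')\le\nabla N(v)^Tv'$. This reads $\sum_jx_{ij}v_jv_j'\ge\sqrt{w_iw_i'\xi_i}$. Add the same inequality with the two equilibria exchanged. \qed
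\end{proof}

Thus the Fisher prices $p(w)$ are unique, and $w\mapsto p(w)$ is nonexpansive for $H$. It extends by continuity to $\Delta_n$. The exact update
\[
T(w)=\tfrac12w+\tfrac12Ep(w)
\]
is then nonexpansive on $\Delta_n$. Let $W$ be its set of fixed points, which is nonempty and compact, and let $D(w)=\min_{w^\star\in W}H(w,w^\star)$.

For $a,b\in[0,1]$ we have $\sqrt{(a+b)/2}\ge(\sqrt a+\sqrt b)/2+(a-b)^2/32$. Apply this with $a=w_i$ and $b=(Ep(w))_i$, and use~\eqref{eq:CS}. For every $w^\star\in W$ we obtain
\begin{equation}\label{eq:fejer}
\begin{split}
H(w,w^\star)^2-H(Tw,w^\star)^2\ge{}&\tfrac12\big[H(w,w^\star)^2-H(p(w),p(w^\star))^2\big]\\
&+\tfrac1{16}\sum_i\sqrt{w_i^\star}\,\big(w_i-(Ep(w))_i\big)^2 .
\end{split}
\end{equation}
To use Theorem~\ref{thm:fisher}, we must keep the budgets away from zero. The next lemma does this without any connectivity assumption.

\begin{lemma}\label{lem:pos}
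Let $\Omega_0\subset\Delta_n^\circ$ be compact. The points $T^rw$, for $w\in\Omega_0$ and $r\ge0$, lie in a compact subset of $\Delta_n^\circ$. Moreover, $D(T^rw)\to0$ uniformly on $\Omega_0$.
\end{lemma}
\begin{proof}
Since $T$ is nonexpansive, a finite covering of $\Omega_0$ reduces both claims to showing that a single orbit $w^r=T^rw$ converges to a positive point of $W$. Each $w^r$ is positive, as $Tw\ge w/2$. Choose $(x^r,p^r)\in\cZ(w^r)$, and let $(x^\circ,p^\circ,w^\circ)\in\cE$ have $p^\circ>0$.

Sum~\eqref{eq:fejer} along the orbit with $w^\star=w^\circ$. Both terms on its right side must tend to zero. Hence any cluster point $w^\infty$ lies in $W$, and nonexpansiveness gives $w^r\to w^\infty$. Also $p^r\to p^\infty=p(w^\infty)$ and $H(w^\infty,w^\circ)=H(p^\infty,p^\circ)$. Suppose that $I=\{i:w_i^\infty=0\}$ is nonempty, and let $J=\{j:p_j^\infty=0\}$.

\emph{The goods in $J$ are owned entirely by $I$.} Since $w^\infty=Ep^\infty$ and $w^\circ=Ep^\circ$, every inequality~\eqref{eq:CS} is tight for the pair $p^\infty,p^\circ$. So on the goods owned by a consumer $i\notin I$, the vector $p^\infty$ is a positive multiple of $p^\circ$.

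\emph{For large $r$, the consumers in $I$ buy only goods in $J$.} Let $i\in I$. In Lemma~\ref{lem:hell} for the pair $w^r,w^\circ$ we have $S_i\to0$. Since $w_i^r\to0$ and $p^\circ>0$, it follows that $(p^r)^Tx_i^\circ\to0$. Let $\pi^r=w_i^r\nu_i(a_i(x_i^r))\ge0$. By Lemma~\ref{lem:demand}(2), $(\pi^r)^Ta_i(x_i^\circ)\le(p^r)^Tx_i^\circ$ and $a_i(x_i^\circ)>0$, so $\pi^r\to0$. If $x_{ij}^r>0$, let $x'$ be $x_i^r$ with its $j$-th entry set to zero. From $(p^r,\pi^r)\in\cK_i$ and $(p^r)^Tx_i^r=(\pi^r)^Ta_i(x_i^r)$ we get
\[
p_j^rx_{ij}^r\le(\pi^r)^T\big(a_i(x_i^r)-a_i(x')\big)\lesssim\|\pi^r\|x_{ij}^r .
\]
For large $r$, this is possible only if $j\in J$.

Together these facts give $\sum_{i\in I}(Ep^r)_i\ge\sum_{j\in J}p_j^r\ge\sum_{i\in I}w_i^r$ for large $r$. The positive sequence $\sum_{i\in I}w_i^r$ is then eventually nondecreasing, and cannot tend to zero. \qed
\end{proof}

The map $T$ need not be a contraction, because $W$ may contain a continuum of points. It does contract the distance to $W$.

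\begin{proposition}\label{prop:outer}
For each compact $\Omega\subset\Delta_n^\circ$ there are $\delta>0$ and $\lambda\in(0,1)$ such that $D(Tw)\le\lambda D(w)$ whenever $w\in\Omega$ and $D(w)\le\delta$.
\end{proposition}
\begin{proof}
We start with an inequality for any $(x,p)\in\cZ(w)$ and $(x^\star,p^\star)\in\cZ(w^\star)$. Put $y_i=a_i(x_i)$, $y_i^\star=a_i(x_i^\star)$ and $\xi_i=G_i(y_i)/G_i(y_i^\star)$. Concavity and homogeneity of $G_i$ give
\[
\alpha_i:=\nu_i(y_i^\star)^Ty_i-\xi_i\ge0,\qquad\beta_i:=\nu_i(y_i)^Ty_i^\star-1/\xi_i\ge0 .
\]
Lemma~\ref{lem:demand}(2) gives $\sum_iw_i^\star\nu_i(y_i^\star)^Ty_i\le\sum_ip^{\star T}x_i=1$, and likewise $\sum_iw_i\nu_i(y_i)^Ty_i^\star\le1$. Hence
\begin{equation}\label{eq:ab}
\begin{gathered}
\sum_i(w_i^\star\alpha_i+w_i\beta_i)\le\sum_i(\xi_i-1)(w_i/\xi_i-w_i^\star),\\
M_i(y_i,y_i^\star)=\alpha_i+\beta_i+(\xi_i-1)^2/\xi_i .
\end{gathered}
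\end{equation}
If both $w$ and $w^\star$ are positive points of $W$, then~\eqref{eq:fejer} and Lemma~\ref{lem:hell} give $\xi_i=1$. By~\eqref{eq:ab}, $M_i(y_i,y_i^\star)=0$, so $y_i=y_i^\star$. Thus the vectors $y_i^\star$ are the same at all points of $\cE$.

Now let $w\in\Omega$ have $D=D(w)\le\delta$, and let $w^\star\in W$ attain this distance. For small $\delta$, the point $w^\star$ lies in a fixed compact subset of $\Delta_n^\circ$, so the $\xi_i$ lie in a fixed compact subset of $(0,\infty)$. Define $\epsilon\in[0,D]$ by $\epsilon^2=D^2-H(Tw,w^\star)^2$. It suffices to prove $D\lesssim\epsilon$.

By~\eqref{eq:fejer} and Lemma~\ref{lem:hell}, $\|w-Ep\|+|\xi_i-1|\lesssim\epsilon$. Then~\eqref{eq:ab} gives $M_i(y_i,y_i^\star)\lesssim\epsilon D$. For small $\delta$, Lemma~\ref{lem:demand}(4) yields $\|\nu_i(y_i)-\nu_i(y_i^\star)\|\lesssim\sqrt{\epsilon D}$. Consider the linear system
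\[
p'\in\Delta_m,\qquad\big(p',(Ep')_i\,\nu_i(y_i^\star)\big)\in\cK_i\qquad(i\in[n]).
\]
It does not depend on $w^\star$, and $p^\star$ solves it. Since $(p,w_i\nu_i(y_i))\in\cK_i$, the vector $p$ violates it by $O(\sqrt{\epsilon D})$. Hoffman's lemma provides a solution $p'$ with $\|p'-p\|\lesssim\sqrt{\epsilon D}$.

The vector $w'=Ep'$ satisfies $\|w'-w\|\lesssim\sqrt{\epsilon D}\le\delta$, so it is positive for small $\delta$. Lemma~\ref{lem:demand}(3) gives $p'^Tx_i^\star\ge w_i'$, and both sides sum to one. Therefore $(x^\star,p')\in\cZ(w')$ and $w'\in W$. We conclude that $D\le H(w,w')\lesssim\sqrt{\epsilon D}$, that is, $D\lesssim\epsilon$. \qed
\end{proof}

We can now combine the two contractions. Because Theorem~\ref{thm:fisher} is uniform in $w$, a fixed number of inner iterations per budget update is enough.

\begin{theorem}\label{thm:exchange}
Let Assumptions~\ref{ass:reg} and~\ref{ass:AD} hold, and fix a compact set of starting points $(z^0,w^0)$ with $w^0\in\Delta_n^\circ$. There are $K_0$, $C_0$ and $\gamma<1$ with the following property. For every such starting point and every $K\ge K_0$, Algorithm~\ref{alg:AD} converges to a point $(z^\infty,w^\infty)\in\cE$, and
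\begin{equation}\label{eq:rate}
\|(z^r,w^r)-(z^\infty,w^\infty)\|\le C_0\gamma^r\dist\big((z^0,w^0),\cE\big)\qquad\text{for all }r\ge0 .
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:pos}, there are $\delta>0$ and a compact $\Omega\subset\Delta_n^\circ$ that contains every point of $\Delta_n$ within $H$-distance $\delta$ of some $T^rw^0$. Decrease $\delta$ so that Proposition~\ref{prop:outer} applies, with factor $\lambda$. Choose $r_0$ such that $D(T^rw^0)\le\delta/2$ for all $r\ge r_0$ and all starting points. Let $R\ge B+1$ bound $\|z^0\|$. Take $C$ from Theorem~\ref{thm:fisher}, and put
\[
\epsilon=\sqrt{C/K},\qquad d_r=\dist(z^r,\cZ(w^r)),\qquad D_r=D(w^r).
\]

\emph{One restart.} Suppose that
\begin{equation}\label{eq:tube}
\|z^r\|\le R\quad\text{and}\quad H(w^r,T^rw^0)\le\delta/2 .
\end{equation}
Theorem~\ref{thm:fisher} gives $\dist(z^{r+1},\cZ(w^r))\le\epsilon d_r\le2R\epsilon$, so $\|z^{r+1}\|\le R$ for large $K$. The projection of $p^{r+1}$ onto $\Delta_m$ is within $\epsilon d_r$ of $p(w^r)$, and $Tw^r\ge w^r/2$. Hence, for a constant $C_1$,
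\begin{equation}\label{eq:rec1}
H(w^{r+1},Tw^r)\le C_1\epsilon d_r,\qquad D_{r+1}\le\lambda_rD_r+C_1\epsilon d_r .
\end{equation}
Here $\lambda_r=1$ for $r<r_0$, by nonexpansiveness. For $r\ge r_0$ we have $D_r\le\delta$ and may take $\lambda_r=\lambda$. Since $H(Tw^r,w^r)\le2D_r$, we also get $\|w^{r+1}-w^r\|\lesssim\epsilon d_r+D_r$. If $w^{r+1}\in\Omega$, Corollary~\ref{cor:lip} then gives, for a constant $C_2$,
\begin{equation}\label{eq:rec2}
d_{r+1}\le C_2(\epsilon d_r+D_r).
\end{equation}

\emph{Induction.} Let $\gamma=(1+\lambda)/2$, $\eta=(1-\lambda)/(2C_2)$ and $V_r=D_r+\eta d_r$. Take $K$ so large that $(C_1+\eta C_2)\epsilon\le\eta/2$. Then~\eqref{eq:rec1} and~\eqref{eq:rec2} imply $V_{r+1}\le2V_r$ for $r<r_0$, and $V_{r+1}\le\gamma V_r$ for $r\ge r_0$. So if~\eqref{eq:tube} holds up to index $r$, then
\begin{equation}\label{eq:V}
V_k\le(2/\gamma)^{r_0}\gamma^kV_0\qquad(k\le r).
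\end{equation}
As $T$ is nonexpansive, this gives
\[
H(w^{r+1},T^{r+1}w^0)\le\sum_{k\le r}C_1\epsilon d_k\le\frac{C_1(2/\gamma)^{r_0}V_0}{\eta(1-\gamma)}\,\epsilon .
\]
Since $V_0\le\sqrt2+2R\eta$, the right side is at most $\delta/2$ for $K$ above a threshold independent of $r$. Thus~\eqref{eq:tube} and~\eqref{eq:V} hold for all indices.

\emph{The limit.} By~\eqref{eq:move} and the bounds above, $\|z^{r+1}-z^r\|+\|w^{r+1}-w^r\|\lesssim V_r$. The iterates therefore converge, with error $O(\gamma^rV_0)$. The limit has $w^\infty\in\Omega\cap W$ and $z^\infty\in\cZ(w^\infty)$, so it lies in $\cE$.

It remains to check that $V_0\lesssim\|(z^0,w^0)-(z^\star,w^\star)\|$ for every $(z^\star,w^\star)\in\cE$. If $w^\star\in\Omega$, this follows from Corollary~\ref{cor:lip} and $D_0\le H(w^0,w^\star)$. Otherwise $H(w^0,w^\star)>\delta$, and it follows from the boundedness of $V_0$. \qed
\end{proof}

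When any two goods have a common owner, the factor $\gamma$ can be read off the endowments.

\begin{corollary}
Let $o=\min_{j,j'}\sum_i\min\{e_{ij},e_{ij'}\}$. If $o>0$, Theorem~\ref{thm:exchange} holds with $\gamma=1-o/8$. Moreover, the undamped map $w\mapsto Ep(w)$ used in~\cite{LHLGY} contracts $H$ by the factor $\sqrt{1-o}$ on all of $\Delta_n$.
\end{corollary}
\begin{proof}
The number $1-o$ is the Dobrushin coefficient of $E$. A stochastic matrix contracts every $f$-divergence by this coefficient~\cite{Coh}, so $H(Ep,Ep')^2\le(1-o)H(p,p')^2$. With Lemma~\ref{lem:hell}, this proves the second claim. By joint convexity of $H^2$, Proposition~\ref{prop:outer} then holds with $\lambda=1-o/4\ge\sqrt{1-o/2}$. \qed
\end{proof}

\begin{remark}
One need not know $K_0$. By~\eqref{eq:rate}, Corollary~\ref{cor:lip} and the Lipschitz continuity of $F_w$ in $z$, the computable residual $\|F_{w^r}(z^r)\|+\|w^r-Ep^r\|$ is at most $C'\gamma^r$ for all $K\ge K_0$. Try $K=2,4,8,\dots$ from the same starting point, and abandon a run when its residual exceeds $K(1-1/K)^r$. Each run is abandoned or reaches residual $\varepsilon$ within $O(K\log(K/\varepsilon))$ restarts. No run with $K\ge\max\{K_0,C',1/(1-\gamma)\}$ is abandoned. For a fixed market and starting point, the total is $O(\log(1/\varepsilon))$ iterations.
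\end{remark}

\section{Worst-Case Examples}\label{sec:ex}
We now show that each theorem is sharp in one respect. The two Fisher examples use the following estimate.

\begin{lemma}\label{lem:slow}
Let the utilities be nonzero and CCNH. Suppose that $Ax^0=\one$ and that each $x_i^0$ is demanded at some $(q_i,w_i)$ with $\|q_i-p^0\|\le\epsilon$. Then Algorithm~\ref{alg:fisher} has $\|z^1-z^0\|=O(K\epsilon)$, with a constant depending only on $\sigma$, $\tau$ and $n$.
\end{lemma}
\begin{proof}
The map $(x^{0,k},p^{0,k+1})\mapsto(x^{0,k+1},p^{0,k+2})$ is a proximal point step. It is nonexpansive for the norm whose square is $\|x\|^2/\tau+\|p\|^2/\sigma-2p^TAx$~\cite{HY}. So it suffices to bound the first step by $O(\epsilon)$. We have $p^{0,1}=p^0$ and $x^0=\prox_{\tau f_w}(x^0-\tau(q_i)_i)$, whence $\|x^{0,1}-x^0\|\le\tau\sqrt n\,\epsilon$. Finally, $p^{0,2}-p^{0,1}=2\sigma A(x^{0,1}-x^0)$. \qed
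\end{proof}

\subsection{Fisher Markets: General Utilities}
Take $u_1(x)=\min\{x_1,x_2\}$, $u_2(x)=2\sqrt{x_1x_2}+x_3$ and $w=(2/3,1/3)$. The bundles $(1,1,0)$ and $(0,0,1)$ are demanded exactly when $p\ge0$, $p_1+p_2=2/3$, $p_3=1/3$ and $\sqrt{p_1p_2}\ge1/3$. Since saddle points form a product set, $p^\star=\one/3$ is the only equilibrium price vector.

Start from these bundles and $p^0=(1+t,1-t,1)/3$. The distance to $\cZ(w)$ is $\sqrt2|t|/3$. Lemma~\ref{lem:slow} applies with $\epsilon=O(t^2)$: take $q_1=p^0$, and obtain $q_2$ by dividing the first two prices by $\sqrt{1-t^2}$. For every fixed $K$, the contraction factor of the first restart therefore tends to one as $t\to0$. So Assumption~\ref{ass:reg} cannot be dropped from Theorem~\ref{thm:fisher}.

\subsection{Fisher Markets: Near-Ties}
Take two consumers with equal budgets and linear utilities $u_{11}=u_{22}=1$ and $u_{12}=u_{21}=1-2s$, where $0<s<1/4$. The unique equilibrium gives good $i$ to consumer $i$, and has $\pmin=1/2$ and $\smin=s$.

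Start from $p^0=p^\star$ with the two goods exchanged, so that $d_0=2$. Each consumer demands her bundle once the price of her preferred good is raised to $1/(2-4s)$. By Lemma~\ref{lem:slow}, $\|z^1-z^0\|=O(Ks)$. Halving the distance thus requires $K$ of order $1/\smin$, which matches~\eqref{eq:K}.

\subsection{Arrow-Debreu Markets: Exponents Below $-1$}
We use a borderline member of the familiar family of mirror-symmetric economies with multiple equilibria; see~\cite{Gje}. Fix a finite $\rho<-1$ and let $\alpha=(\rho-1)/(\rho+1)>1$. Take $E=I_2$ and
\[
u_1(x)=(\alpha^{1-\rho}x_1^\rho+x_2^\rho)^{1/\rho},\qquad u_2(x)=(x_1^\rho+\alpha^{1-\rho}x_2^\rho)^{1/\rho}.
\]
These utilities are regular. Put $\beta=\rho/(\rho-1)$, so that $2\beta-1=1/\alpha$, and write $p_1/p_2=e^{2t}$. The spending of consumer $1$ on good $2$, minus that of consumer $2$ on good $1$, is
\[
p_2\left(\frac{e^{2t}}{\alpha e^{2\beta t}+1}-\frac{e^{2\beta t}}{e^{2\beta t}+\alpha}\right)=\frac{2p_2e^{(2\beta+1)t}\big(\sinh t-\alpha\sinh(t/\alpha)\big)}{(\alpha e^{2\beta t}+1)(e^{2\beta t}+\alpha)} .
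\]
This vanishes only at $t=0$, so the equilibrium is unique. Near $t=0$, the excess demand is $O(|t|^3)$.

Start with $w^0=p^0\in\Delta_2$ at parameter $t$, and let $x^0$ be the demanded allocation. Proposition~\ref{prop:EB} gives $\dist(z^0,\cZ(w^0))=O(|t|^3)$. By~\eqref{eq:move}, Corollary~\ref{cor:lip} and induction, $(z^r,w^r)=(z^0,w^0)+O(|t|^3)$ for every fixed $r$ and every $K$. The initial distance to $\cE$ is at least a constant times $|t|$. Letting $t\to0$ shows that~\eqref{eq:rate} fails for all $K$, $C_0$ and $\gamma<1$.

\section{Conclusion}\label{sec:end}
Restarted PDHCG converges linearly on Fisher markets throughout the CES range, and its restart length is explicit for linear utilities. The underlying error bound is uniform in the budgets. This lets the method, with one budget update per restart, converge linearly on exchange markets down to the sharp exponent $-1$. The restart lengths in Theorems~\ref{thm:fisher} and~\ref{thm:exchange} are not explicit, and bounding them for nonlinear utilities and exchange markets remains open. We have also not tested Algorithm~\ref{alg:AD} numerically.

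\end{document}
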